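# The Chi-Square Radius Is Asymptotically Exact for Probabilistic Reachability of Lipschitz Stochastic Systems in a Moderate Deviation Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic reachable set of a discrete-time Lipschitz system with sub-Gaussian noise is controlled by the distance between its noisy and noise-free trajectories. The best available radius for this distance is the Chernoff bound for a chi-square variable. We show that the chi-square quantile itself is asymptotically exact. Let $N$ be the effective number of noise steps, which equals the horizon for unit Lipschitz constants and equal variance proxies. Suppose that the noise is independent over time, $\delta\to0$, and $\log(1/\delta)(\log\log(1/\delta))^2=o(N)$. Then the chi-square radius of level $\delta$ fails with probability at most $(1+o(1))\delta$, uniformly over the dynamics, the noise and the dimension. A linear Gaussian system attains $\delta$, and the statement is false when $\log(1/\delta)$ is proportional to $N$. The dimension may be replaced by the effective rank of the noise. For noise that is only conditionally sub-Gaussian, the constant $1$ becomes $2$, which is also sharp. We further give an explicit radius valid for all $\delta$ and $N$. For fixed $\delta$ and effective rank, it improves on the Chernoff radius once $N$ is large.

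## 1 Introduction

Reachability analysis encloses the states that a system can attain under uncertainty. When the disturbance is random, one asks for a set that contains the state with probability at least $1-\delta$. Dynamic programming can compute such sets [1], but its cost grows quickly with the dimension.

Liu, Jafarpour and Chen [2], following the continuous-time work [3], reduce the task to deterministic reachability and a bound on the distance between a stochastic trajectory $X_t$ and its noise-free counterpart $x_t$. Their main theorem states that, for Lipschitz dynamics in $\mathbb R^n$ and independent sub-Gaussian noise,
$$\|X_t-x_t\|^2\le\Psi_t\big(\varepsilon_1n+\varepsilon_2\log(1/\delta)\big)\tag{1}$$
with probability at least $1-\delta$. Here $\Psi_t$ is the accumulated variance proxy. The proof uses the averaged moment generating function of Altschuler and Talwar [4]. By a result of Liu, Power and Chen [5], one may take
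$$\varepsilon_1=\varepsilon^{-2}\log\frac1{1-\varepsilon^2},\qquad\varepsilon_2=2\varepsilon^{-2},\qquad\varepsilon\in(0,1).\tag{2}$$
To our knowledge these are the best constants in the literature. Later work on tubes, time-varying contraction and multiplicative noise retains them [6–8].

Optimized over $\varepsilon$, (1)–(2) is the Chernoff bound for $\Psi_t\chi_n^2$. It overstates the chi-square tail by an unbounded factor, of order $\log(1/\delta)$ for fixed $n$. It also charges for all $n$ coordinates, however little noise most of them receive.

Both losses have been studied for sums and martingales. Matrix variance proxies are used in [9,10], and in [11] for the reachability of linear systems. Under boundedness conditions, the factor missing from Chernoff's bound was recovered by Talagrand [12], Pinelis [13] and Bentkus [14], and recently for vector martingales by Juškevičius and Šileikis [15]. Fan, Grama and Liu [16] obtain the constant $1+o(1)$ for sums of independent scalars. These results do not give the tail of $X_t-x_t$, which is a nonlinear function of possibly unbounded noise.

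This paper identifies that tail. Let $d$ bound the effective rank of the noise, so that $d=n$ is always allowed. Let $N$ be the effective number of noise steps, and let $q_d(\delta)$ be the upper $\delta$-quantile of $\chi^2_d$. Our main result (Theorem 2) is that, for independent noise,
$$\mathbb P\big(\|X_t-x_t\|^2\ge\Psi_tq_d(\delta)\big)\le(1+o(1))\delta$$
when $\delta\to0$ and $\log(1/\delta)(\log\log(1/\delta))^2=o(N)$. The estimate is uniform in $n$ and $d$. With $d=n$ it needs no assumption on the system beyond those of [2]. The constant $1$ is optimal, and the range of $\delta$ is optimal up to the iterated logarithm. Theorem 1 gives an explicit radius without restrictions on $\delta$ or $N$.

The proof has two parts. First, a decoupling inequality compares each sub-Gaussian step with a slightly longer step of a squared Bessel process. This builds on the hinge-type test functions of [13,14] and on test functions smoothed by the remaining variance, as in Bolthausen [17]. Second, we freeze the dynamics over a short final window, adapting an idea of Fournier and Printems [18]. Independence enters only in the second part.

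Section 2 states the problem, and Section 3 examines the exponential bound. Section 4 proves the new bounds and their tightness. Section 5 applies them to reachable sets, Section 6 evaluates them, and Section 7 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and induced for matrices. We write $\mathcal B^n(r,0)$ for the centered ball, $\oplus$ for the Minkowski sum, and $\Phi$ for the standard normal distribution function. For real $\nu>0$, $\chi_\nu^2$ is a gamma variable with shape $\nu/2$ and scale $2$, and $\chi_0^2=0$. Its density is $p_\nu$ and its tail is $Q_\nu$. We define
$$Q_\nu(q_\nu(\delta))=\delta,\qquad\bar q_\nu(\delta)=\mathbb E[\chi_\nu^2\mid\chi_\nu^2\ge q_\nu(\delta)].$$
Finally, $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$, $C$ denotes absolute constants, and $\asymp$ is equality up to absolute constant factors.

## 2 Problem Statement and Preliminaries

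Consider the systems in $\mathbb R^n$
$$X_{k+1}=f(X_k,u_k,k)+w_k,\qquad x_{k+1}=f(x_k,u_k,k),$$
with a common deterministic initial state and input sequence. Let $\mathcal F_k=\sigma(w_0,\dots,w_{k-1})$.

**Assumption 1.** For all $x,y,u,k$, we have $\|f(x,u,k)-f(y,u,k)\|\le L_k\|x-y\|$.

**Assumption 2.** There are a real $d\ge1$, numbers $\sigma_k\ge0$, and deterministic matrices $\Sigma_k\succeq0$ with $\|\Sigma_k\|\le\sigma_k^2$ and $\operatorname{tr}\Sigma_k\le d\sigma_k^2$, such that
$$\mathbb E[e^{\langle y,w_k\rangle}\mid\mathcal F_k]\le e^{y^\top\Sigma_ky/2}\quad\text{for all }y\in\mathbb R^n.$$

**Assumption 3.** The $w_k$ are independent.

The setting of [2] is Assumptions 1–3 with $\Sigma_k=\sigma_k^2I$ and $d=n$.

### 2.1 Probabilistic Reachable Set

Given sets of admissible initial states and inputs, a *$\delta$-probabilistic reachable set* ($\delta$-PRS) at time $t$ contains $X_t$ with probability at least $1-\delta$ for each admissible choice. The separation strategy of [2,3] obtains one by enlarging the deterministic reachable set by a ball. The radius must bound the *stochastic deviation* $\|X_t-x_t\|$.

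**Problem 1.** Find the smallest $r$ such that $\mathbb P(\|X_t-x_t\|>r)\le\delta$ for every system satisfying the assumptions.

### 2.2 Normalization

Fix $t\ge1$, let $\Pi_k=\prod_{j=k}^{t-1}L_j$ with $\Pi_t=1$, and define
$$\Psi_t=\sum_{k<t}\Pi_{k+1}^2\sigma_k^2,\qquad N=\frac{\Psi_t}{\max_{k<t}\Pi_{k+1}^2\sigma_k^2}.$$
We assume $\Psi_t>0$, since otherwise $X_t=x_t$. For constant $\sigma_k$, we have $N=t$ if $L_k\equiv1$, and $N=(1-L^{2t})/(1-L^2)$ if $L_k\equiv L<1$. Thus $N$ is large for long horizons with $L$ near $1$, as in finely sampled models.

Set
$$V_k=\frac{\Pi_k(X_k-x_k)}{\sqrt{\Psi_t}},\qquad W_k=\frac{\Pi_{k+1}w_k}{\sqrt{\Psi_t}},\qquad B_k=V_{k+1}-W_k,$$
$$s_k=\frac{\Pi_{k+1}^2\sigma_k^2}{\Psi_t},\qquad T_k=\sum_{j<k}s_j,\qquad Y_k=\|V_k\|^2.$$
Then $s_k\le1/N$, $T_t=1$, $Y_0=0$ and $Y_t=\|X_t-x_t\|^2/\Psi_t$. The noise $W_k$ satisfies Assumption 2 with $s_k$ in place of $\sigma_k^2$. The vector $B_k$ is $\mathcal F_k$-measurable, and Assumption 1 gives
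$$Y_{k+1}\le Y_k+2\langle B_k,W_k\rangle+\|W_k\|^2,\qquad\|B_k\|^2\le Y_k.\tag{3}$$

## 3 Exponential Bound and Limitations

### 3.1 Exponential Bound on Stochastic Deviation

Our baseline comes from the Gaussian averaging argument of Hsu, Kakade and Zhang [9]. All lemmas are proved in the Appendix.

**Lemma 3.1.** *Let Assumption 2 hold, and let $Y$ be any adapted process satisfying (3) with $\mathcal F_k$-measurable $B_k$. Let $\lambda,\gamma\ge0$ with $2(\lambda+\gamma)s_k<1$, and put $\tilde s_k=s_k/(1-2\gamma s_k)$. Then*
$$(1-2\gamma s_k)^{d/2}\,\mathbb E[e^{\lambda Y_{k+1}+\gamma\|W_k\|^2}\mid\mathcal F_k]\le(1-2\lambda\tilde s_k)^{-d/2}\exp\frac{\lambda Y_k}{1-2\lambda\tilde s_k}.\tag{4}$$
*Consequently, if $\zeta=1-T_m$ and $2\lambda\zeta<1$, then*
$$\mathbb E[e^{\lambda Y_t}\mid\mathcal F_m]\le(1-2\lambda\zeta)^{-d/2}\exp\frac{\lambda Y_m}{1-2\lambda\zeta}\le\exp\frac{\lambda(Y_m+d\zeta)}{1-2\lambda\zeta}.\tag{5}$$

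**Proposition 1.** *Under Assumptions 1–2, for every $a>d$,*
$$\mathbb P(Y_t\ge a)\le\mathcal C_d(a):=(a/d)^{d/2}e^{-(a-d)/2}.$$

*Proof.* Apply Markov's inequality and the first bound in (5), with $m=0$ and $\lambda=(a-d)/(2a)$. ∎

Taking $2\lambda=\varepsilon^2$ instead gives (1)–(2) with $d$ in place of $n$. For $d=n$, Proposition 1 is therefore the optimized form of the known bound.

### 3.2 Limitation of the Exponential Bound

For $a=q_d(\delta)>d$, define
$$\theta=\frac{a-d}{2a},\qquad z=\frac{a-d}{\sqrt a},\qquad\text{so that}\quad z^2=4\theta^2a=2\theta(a-d)\le a-d.$$

**Lemma 3.2.** *As $\delta\to0$, uniformly in $d\ge1$, we have $a>d$ eventually, $z\to\infty$, and:*

1. *$\delta=(1+o(1))\,p_d(a)/\theta$.*
2. *$\mathcal C_d(a)/\delta\asymp(a-d)/\sqrt d=z\sqrt{a/d}$, and $\sqrt{a/d}\le1+z$.*
3. *$\delta\ge z^{-2}e^{-z^2/2}/C$, and $z^2\asymp\log(1/\delta)$.*
4. *For $0<\nu<a$ and $y>0$, with $\theta_\nu=(a-\nu)/(2a)$,*
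$$\mathbb E(\chi_\nu^2-y)_+\le\frac ay\,\frac{p_\nu(a)}{\theta_\nu^2}\,e^{-\theta_\nu(y-a)}.$$

At the chi-square radius, Proposition 1 thus certifies only a failure probability of order at least $\delta\sqrt{\log(1/\delta)}$. For fixed $d$ the order is $\delta\log(1/\delta)$. We now determine whether some system makes this loss real.

## 4 Probabilistic Bound on Stochastic Deviation

### 4.1 Motivation: Hinge Functions

The hinge $(y-b)_+$ approximates the indicator of a tail better than an exponential does. However, Assumption 2 controls only exponentials. Comparing a single sub-Gaussian variable with a Gaussian on all convex functions costs a constant factor in variance [19]. We avoid that cost by smoothing the hinge with the noise that is still to come.

### 4.2 Bessel Energy Function

For $\nu,y\ge0$ and $S>0$, let $Z_S^\nu(y)$ have the law of $S\chi^2_{\nu+2\mathsf J}$, where $\mathsf J$ is an independent Poisson variable with mean $y/(2S)$. Write $P_S^\nu F(y)=\mathbb EF(Z_S^\nu(y))$. This is the squared Bessel semigroup of dimension $\nu$, and we use the following standard facts [20, Ch. XI].

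- $Z_S^\nu(y)$ has mean $y+\nu S$ and the law of the independent sum $Z_S^0(y)+S\chi_\nu^2$.
- For $x\in\mathbb R^4$, $Z_S^4(\|x\|^2)$ has the law of $\|x+\sqrt S\,\mathsf G\|^2$, with $\mathsf G$ standard Gaussian.
- $\partial_SP_S^0F=2y(P_S^0F)''$ for smooth $F$ with bounded $F'$ and $F''$.

Differentiating the Poisson series and using $Q_{\nu+2}-Q_\nu=2p_{\nu+2}$ also gives $(P_S^\nu F)'=P_S^{\nu+2}F'$.

**Definition 4.1.** Given $\nu,b>0$, set $g_S(y)=\mathbb E(Z_S^\nu(y)-b)_+$ for $y\ge0$, and $g_S(y)=g_S(0)+yg_S'(0)$ for $y<0$.

**Lemma 4.1 (Properties of the energy function).**

1. *Shape: $g_S$ is convex, nondecreasing and $1$-Lipschitz, with $g_S'(0)=Q_{\nu+2}(b/S)$. For $y\ge0$, $g_S(y)\ge(y+\nu S-b)_+$.*
2. *Decoupling: let $y\ge0$, $0\le s<S$ and $\alpha\ge sS/(S-s)$. If $\mathbb Ee^{\lambda\xi}\le e^{2\lambda^2ys}$ for all real $\lambda$, then*
$$\mathbb E\,g_S(y+\nu\alpha+\xi)\le g_{S+\alpha}(y).$$

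A sub-Gaussian step of length $s$ therefore costs only about $s^2/S$ in extra time, and these costs add up to a logarithm.

The term $\|W_k\|^2$ in (3) is handled by stopping. Given $\varepsilon\in(0,1)$ and $\beta\ge1$, put
$$d_\varepsilon=\frac d\varepsilon\log\frac1{1-\varepsilon},\qquad\Delta=\frac{3+\log(1+N)}N.$$
For $\nu\ge d_\varepsilon$, define
$$\omega=\frac{2\beta}{\varepsilon N\nu},\qquad\mathcal E_k=\sum_{j<k}\|W_j\|^2-\nu(\omega+T_k).\tag{6}$$
Let $\tau$ be the first $k\le t$ with $\mathcal E_k>0$, or $\infty$ if there is none.

**Lemma 4.2 (Chi-square comparison).** *Under Assumptions 1–2, $\mathbb P(\tau\le t)\le e^{-\beta}$. Moreover, for $1\le m\le t$ and $b>0$,*
$$\mathbb E[(Y_m+\nu\Delta-b)_+;\tau>m]\le(1+e^{-\beta})\,\mathbb E\big((T_m+\Delta+\omega)\chi_\nu^2-b\big)_+.$$

**Lemma 4.3 (Stopping is rare on the tail event).** *Under Assumptions 1–2, if $a>d$, $\varepsilon\le1/2$ and $\nu=d_\varepsilon+4(a-d)/N$, then*
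$$\mathbb P(\tau\le t,\ Y_t\ge a)\le2e^{-\beta}\mathcal C_d(a).$$

### 4.3 Theoretical Analysis

We first give the explicit bound.

**Theorem 1.** *Let Assumptions 1–2 hold. Let $\varepsilon\in(0,1)$ and $\delta=\delta_1+\delta_2<1$ with $\delta_1,\delta_2>0$. Put $\nu=d_\varepsilon$ and $\omega=2\log(e/\delta_2)/(\varepsilon N\nu)$. Then, with probability at least $1-\delta$,*
$$\|X_t-x_t\|^2\le\Psi_t\Big[(1+\omega)\,\bar q_\nu(\delta_1)+\Delta\big(\bar q_\nu(\delta_1)-\nu\big)\Big].\tag{7}$$

*Proof.* Apply Lemma 4.2 with $m=t$, $\beta=\log(e/\delta_2)$, $A=1+\Delta+\omega$ and $b=Aq_\nu(\delta_1)$. Write $D=A(\bar q_\nu(\delta_1)-q_\nu(\delta_1))$, so that $\mathbb E(A\chi^2_\nu-b)_+=\delta_1D$. If (7) fails, then $Y_t+\nu\Delta-b>D$. By Markov's inequality, this has probability at most $e^{-\beta}+(1+e^{-\beta})\delta_1\le\delta$. ∎

Our main result replaces the conditional mean $\bar q$ by the quantile $q$.

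**Theorem 2.** *For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, with the following property. Let $\ell=\log(1/\delta)$, and suppose that*
$$\delta\le c_\eta,\qquad\ell(\log\ell)^2\le c_\eta N.\tag{8}$$
*Then, under Assumptions 1–3,*
$$\mathbb P\big(\|X_t-x_t\|^2\ge\Psi_t\,q_d(\delta)\big)\le(1+\eta)\delta.$$
*Under Assumptions 1–2 alone, the same probability is at most $(2+\eta)\delta$.*

*Proof.* Let $\kappa=1$ in the first case and $\kappa=2$ in the second. Take any sequence of problems with $\delta\to0$ and $\ell(\log\ell)^2/N\to0$; all other data may vary along it. It suffices to prove that
$$\limsup\delta^{-1}\mathbb P(Y_t\ge a)\le\kappa,\qquad a=q_d(\delta).$$
Below, all $o(1)$ terms are deterministic, and inequalities are asserted far enough along the sequence.

*Step 1: Choice of parameters.* Let $\rho=z\log z/\sqrt N$ and $\Lambda=\log(a/d)$. By Lemma 3.2, $\rho\to0$ and $\Lambda\le2\log(1+z)$. Since $z^2=(a-d)(1-e^{-\Lambda})$ and $d\ge1$,
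$$z^2\le(a-d)\Lambda\le z^2(1+\Lambda)=O(z^2\log z),\qquad d\Lambda\ge\log(1+a-d)\to\infty.$$
In (6), choose
$$\varepsilon=\frac\rho{d\Lambda},\qquad\beta=3\log z,\qquad\nu=d_\varepsilon+\frac{4(a-d)}N.$$
Then $\varepsilon\to0$, so $d_\varepsilon\le d(1+\varepsilon)$. It follows that
$$(\nu-d)\Lambda\le\rho+O(\rho^2),\qquad\omega(a-d)\le\frac{6(a-d)\Lambda\log z}{\rho N}=O(\rho),\qquad z^2\Delta\to0.\tag{9}$$
The last limit follows by writing $\log N=\log(N/z^2)+2\log z$.

By (9), $(\nu-d)/(a-d)\to0$, so $\theta_\nu/\theta\to1$. The digamma bound $\psi(x)\ge\log x-1/x$ gives
$$\partial_\mu\log p_\mu(a)=\tfrac12\big(\log(a/2)-\psi(\mu/2)\big)\le\Lambda/2+1/d\le\Lambda\qquad(\mu\ge d).$$
Hence
$$p_\nu(a)\le(1+o(1))\,p_d(a)=(1+o(1))\,\theta\delta.\tag{10}$$
Lemmas 4.3 and 3.2(2) also give
$$\mathbb P(\tau\le t,\ Y_t\ge a)\le2z^{-3}\mathcal C_d(a)=o(\delta).\tag{11}$$

*Step 2: The deviation before the final window.* Fix $K\ge1$. Let $m$ be the largest index with $\zeta:=1-T_m\ge K^2/z^2$. Then $1\le m<t$, and $z^2\zeta\to K^2$ because $z^2/N\to0$. Define
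$$U=\theta(Y_m+d\zeta-a),\qquad\pi(v)=\delta^{-1}\mathbb E[(U-v)_+;\tau>m].$$

For $v\ge-z^2/4$, put $b=a-d\zeta+\nu\Delta+v/\theta$, $A=1-\zeta+\Delta+\omega$ and $y=b/A$. Then $(U-v)_+=\theta(Y_m+\nu\Delta-b)_+$ and $A\to1$. By (9),
$$A\theta(y-a)=v+\theta\zeta(a-d)-\theta\Delta(a-\nu)-\theta\omega a=v+K^2/2+o(1),$$
where the error does not depend on $v$. Since $\theta a\ge z^2/2$, we get $y\ge a/3$, and in particular $b>0$. For fixed $v$, we also have $y/a\to1$.

Lemma 4.2, Lemma 3.2(4) and (10) now yield
$$\pi(v)\le(1+o(1))\frac ay\exp\Big(-\frac{\theta_\nu}{\theta A}\big(v+K^2/2+o(1)\big)\Big).$$
Therefore
$$\limsup\pi(v)\le e^{-v-K^2/2}\ \text{ for fixed }v,\qquad\pi(v)\le4e^{-2v}\ \text{ for }-z^2/4\le v\le0.\tag{12}$$

*Step 3: The final window.* Let $G=\mathbb P(Y_t\ge a\mid\mathcal F_m)$. On $\{U\le0\}$ we have $Y_m+d\zeta\le a$. There, (5) with $\lambda=3\theta$ gives
$$G\le\exp\Big(3U+\frac{18\theta^2a\zeta}{1-6\theta\zeta}\Big)\le e^{3U+5K^2}.\tag{13}$$
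We claim the finer estimate
$$G\le\kappa\,\Phi(U/K)+o(1)\qquad\text{on }\{U\le-1\}.\tag{14}$$

Let $\bar X_k$, $k\ge m$, be the noise-free trajectory restarted from $X_m$. Set
$$\bar V_k=\Pi_k(\bar X_k-x_k)/\sqrt{\Psi_t},\qquad\bar B_k=\bar V_{k+1},\qquad D_k=B_k-\bar B_k.$$
The vectors $\bar B_k$ are $\mathcal F_m$-measurable. Assumption 1 gives $\|\bar B_k\|^2\le Y_m$ and $\|D_k\|\le\|V_k-\bar V_k\|$.

Define $J_m=0$ and $J_{k+1}=J_k+2\langle D_k,W_k\rangle+\|W_k\|^2$. Since $V_{k+1}-\bar V_{k+1}=D_k+W_k$, induction shows that $\|D_k\|^2\le\|V_k-\bar V_k\|^2\le J_k$. Thus $J$ satisfies (3), with $D_k$ in place of $B_k$. Summing (3) for $Y$ over the window gives
$$\theta(Y_t-a)\le U+M+R,\qquad M=\sum_{k=m}^{t-1}2\theta\langle\bar B_k,W_k\rangle,\qquad R=\theta(J_t-d\zeta).$$

For each fixed $p>0$, (5) applied to $J$ yields
$$\mathbb E[e^{pR}\mid\mathcal F_m]\le\exp\frac{2p^2\theta^2d\zeta^2}{1-2p\theta\zeta}=1+o(1),$$
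because $\theta^2d\zeta^2\le z^2\zeta^2/4\to0$. As $p$ is arbitrary, $\mathbb P(R>\iota\mid\mathcal F_m)=o(1)$ for every fixed $\iota>0$.

Now condition on $\mathcal F_m$, with $U\le-1$. Then $Y_m\le a$, so the summands of $M$ are conditionally sub-Gaussian with proxies $z^2s_k$. These proxies sum to $z^2\zeta\to K^2$, and each is at most $z^2/N\to0$. We estimate $\mathbb P(M\ge v\mid\mathcal F_m)$ uniformly over $v\ge1/2$.

- *Under Assumption 3*, the summands are conditionally independent. Their third absolute moments sum to at most $\varsigma=Cz^3\zeta/\sqrt N\to0$. If the variance of $M$ is at most $\varsigma^{1/3}$, Chebyshev's inequality bounds the probability by $4\varsigma^{1/3}$. Otherwise, the Berry–Esseen theorem bounds it by $\Phi(-v/(z\sqrt\zeta))+C\varsigma^{1/2}$.
- *Without Assumption 3*, use the martingale Skorokhod embedding [21, Theorem A.1]. It represents $M$ as a Brownian motion stopped at a sum of times. The conditional means of these times equal the conditional variances of the increments, so they are at most $z^2s_k$. Their conditional second moments are at most $C$ times the conditional fourth moments, hence at most $C(z^2s_k)^2$. By Chebyshev's inequality, the total time is at most $K^2+o(1)$ with probability $1-o(1)$. The reflection principle gives the bound $2\Phi(-v/K)+o(1)$.

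In either case the probability is at most $\kappa\Phi(-v/K)+o(1)$. Taking $v=-U-\iota$ and letting $\iota\to0$ proves (14).

*Step 4: Integration.* By (11), $\mathbb P(Y_t\ge a)\le\mathbb E[G;\tau>m]+o(\delta)$. Fix an integer $H\ge2$, and split the expectation according to the value of $U$.

On $\{U<2-z^2/4\}$, (13) and Lemma 3.2(3) give $G=o(\delta)$. For integers $H\le j\le z^2/4-2$, (12) gives
$$\mathbb P(U\ge-j-1,\ \tau>m)\le\delta\,\pi(-j-2)\le4\delta e^{2j+4}.$$
Summing (13) over the intervals $[-j-1,-j)$, we obtain
$$\limsup\delta^{-1}\mathbb E[G;\ U<-H,\ \tau>m]\le Ce^{5K^2-H}.\tag{15}$$

For the remaining part, let $\mu$ be the measure with density $\partial_v^2\Phi(v/K)\ge0$ on $(-\infty,0)$, together with a unit atom at $-2$. Put $F(x)=\int(x-v)_+\,\mu(dv)$. Then $F(x)\ge\Phi(x/K)$ for $x\le0$, and $F(x)\ge1$ for $x\ge-1$. By (14),
$$G\le(\kappa+o(1))F(U)\qquad\text{on }\{U\ge-H\}.$$

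On this event, $(U-v)_+\le(1+|v|)(U+H+1)$ for all $v\le0$. Hence
$$\delta^{-1}\mathbb E[(U-v)_+;\ U\ge-H,\ \tau>m]\le(1+|v|)\,\pi(-H-1)\le4(1+|v|)e^{2H+2},$$
and the right side is $\mu$-integrable. The reverse Fatou lemma and (12) give
$$\limsup\delta^{-1}\mathbb E[G;\ U\ge-H,\ \tau>m]\le\kappa\int e^{-v-K^2/2}\mu(dv).$$
For a standard normal variable $Z$, the last integral equals
$$\frac{\mathbb E(Z+K)_+}K+e^{2-K^2/2}\le1+\frac1K+e^{2-K^2/2}.$$
Add (15), let $H\to\infty$, and then let $K\to\infty$. ∎

### 4.4 Tightness of the Bound

**Proposition 2.**

1. *Let $d\le n$ be an integer. For any $L_k$ and $\sigma_k$, some linear system satisfying Assumptions 1–3 has $Y_t\sim\chi_d^2$.*
2. *Let $\Sigma\succeq0$ have norm $1$ and trace $d$, which need not be an integer. There is a time-invariant $1$-Lipschitz system with i.i.d. $N(0,\Sigma)$ noise for which $Y_t$ converges in law to $\chi_d^2$ as $t\to\infty$.*
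3. *Without Assumption 3, the constant $2$ in Theorem 2 cannot be lowered.*
4. *For every $c>0$, there is a scalar system satisfying Assumptions 1–3 with $d=1$ and $N=t$, and there are levels $\delta_t\to0$ with $\log(1/\delta_t)\le ct$ for large $t$, such that*
$$\lim_{t\to\infty}\delta_t^{-1}\mathbb P(Y_t\ge q_1(\delta_t))>1.$$

*Proof.* (1) Take $f(x,u,k)=L_kx$ and independent $w_k\sim N(0,\sigma_k^2P)$, where $P$ is an orthogonal projection of rank $d$.

(2) Let $e$ be a unit vector with $\Sigma e=e$. Take $f(x)=\|x\|e$ and $X_0=0$. For $\lambda>0$,
$$\mathbb E[e^{-\lambda\|X_{k+1}\|^2}\mid\mathcal F_k]=\det(I+2\lambda\Sigma)^{-1/2}e^{-\lambda\|X_k\|^2/(1+2\lambda)}.$$
Iterating, with $\lambda_j=\lambda/(t+2j\lambda)$, gives
$$\log\mathbb Ee^{-\lambda Y_t}=-\frac12\sum_{j<t}\log\det(I+2\lambda_j\Sigma)=-d\sum_{j<t}\lambda_j+O(1/t).$$
This converges to $-\frac d2\log(1+2\lambda)$.

(3) Take $n=d=1$, $f(x)=x$ and $X_0=0$. Let $w_k$ be a fresh standard normal variable if $X_k^2<tq_1(\delta)$, and zero otherwise. By Donsker's theorem, $\mathbb P(Y_t\ge q_1(\delta))$ converges as $t\to\infty$ to the probability that a Brownian motion leaves $(-\sqrt{q_1(\delta)},\sqrt{q_1(\delta)})$ by time $1$. By reflection, this is $(2+o(1))\delta$ as $\delta\to0$.

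(4) For $h\ge\sqrt3$, consider
$$\varrho_h(\lambda)=\frac{e^{\lambda^2/2}-1}{\cosh(\lambda h)-1},\qquad\varrho_h(0)=h^{-2}.$$
This function tends to infinity with $\lambda$, locally uniformly in $h$. Comparing power series shows that, for $h=\sqrt3$, its only minimizer on $[0,\infty)$ is $0$, while for $h>\sqrt3$ it decreases near $0$. Its minimizers are thus positive for $h>\sqrt3$ and tend to $0$ as $h\downarrow\sqrt3$. Choose $h>\sqrt3$ with a minimizer $\lambda<\sqrt c$.

Let $f(x)=x$ and $X_0=0$. Let the $w_k$ be i.i.d., equal to $\pm h$ with probability $\varrho_h(\lambda)/2$ each, and zero otherwise. Their cumulant function lies below that of $N(0,1)$ and touches it at $\lambda$. The law tilted by $e^{\lambda w}$ therefore has mean $\lambda$ and variance $v\in(0,1]$.

Choose $y_t\in h\mathbb Z$ with $|y_t-t\lambda|\le h$, and set $\delta_t=2\Phi(-y_t/\sqrt t)$. The lattice local limit theorem under the tilted law gives, as in [22],
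$$\mathbb P(|X_t|\ge y_t)\sim\frac{2h\,e^{t\lambda^2/2-\lambda y_t}}{\sqrt{2\pi tv}\,(1-e^{-\lambda h})},\qquad\text{while}\qquad\delta_t\sim\frac{2e^{t\lambda^2/2-\lambda y_t}}{\lambda\sqrt{2\pi t}}.$$
The ratio tends to $\lambda h/(\sqrt v\,(1-e^{-\lambda h}))>1$, and $\log(1/\delta_t)\sim t\lambda^2/2$. ∎

Part (1) and Theorem 2 solve Problem 1 asymptotically. Under Assumptions 1–3 with integer $d\le n$, if $\delta/(1+\eta)$ satisfies (8), the optimal radius $r^*$ obeys
$$\Psi_t\,q_d(\delta)\le(r^*)^2\le\Psi_t\,q_d\big(\delta/(1+\eta)\big).$$
Part (3) shows that an argument using only conditional moment generating functions cannot reach the constant $1$. Part (4) shows that a restriction of the form $\log(1/\delta)=o(N)$ is necessary.

**Remark 4.1.** Some smallness of $\delta$ is needed too. In $\mathbb R^2$, take $f(x)=\|x\|e_2$, $X_0=0$ and $w_k=\pm e_1$ with independent fair signs. Then $d=1$ and $Y_t=1$ surely, so the radius always fails when $q_1(\delta)<1$.

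### 4.5 Comparison with the Exponential Bound

Fix $d$ and $\delta$, and take $\varepsilon=N^{-1/2}$ and $\delta_2=\delta/N$ in Theorem 1. As $N\to\infty$, the bracket in (7) tends to $\bar q_d(\delta)$. For each $\lambda\in(0,1/2)$, Jensen's inequality gives
$$e^{\lambda\bar q_d(\delta)}\le\mathbb E[e^{\lambda\chi_d^2}\mid\chi_d^2\ge q_d(\delta)]<\frac{(1-2\lambda)^{-d/2}}\delta.$$
Hence (7) is strictly smaller than the optimized Chernoff radius for all large $N$, including when $d=n$. For small $N$, Proposition 1 can be better. Both radii are deterministic, so the smaller one may always be used.

## 5 Probabilistic Reachable Set

**Theorem 3.** *Let Assumptions 1–2 hold, with the same constants, for all admissible initial states and inputs. Let $\overline{\mathcal R}_t$ contain the reachable set of the noise-free system at time $t$. Then $\overline{\mathcal R}_t\oplus\mathcal B^n(r,0)$ is a $\delta$-PRS in each of the following cases:*

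1. *$r^2$ is the right side of (7).*
2. *$r^2=\Psi_tq_d(\delta')$, where $\delta'=\delta/(2+\eta)$ satisfies (8).*
3. *Assumption 3 holds and $r^2=\Psi_tq_d(\delta')$, where $\delta'=\delta/(1+\eta)$ satisfies (8).*

*Proof.* We have $x_t\in\overline{\mathcal R}_t$. By Theorem 1 or Theorem 2, $\|X_t-x_t\|\le r$ with probability at least $1-\delta$. ∎

The set $\overline{\mathcal R}_t$ may come from any deterministic method, including the Lipschitz and interval constructions used in [2].

## 6 Numerical Illustration

The table evaluates $r^2/\Psi_t$ for $n=d=2$ and $\delta=10^{-3}$. The entries come from the formulas, not from simulation.

| Bound | $r^2/\Psi_t$ |
|---|---|
| Theorem 1 of [2], with $\varepsilon=1/16$ | 31.6 |
| (1)–(2), optimized | 20.5 |
| Theorem 1, with $N=1000$, $\varepsilon=0.2$, $\delta_2=2\cdot10^{-5}$ | 17.5 |
| Theorem 1, as $N\to\infty$ | 15.8 |
| Lower bound $q_2(\delta)$ | 13.8 |

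If $n=100$ and $d=2$, the optimized bound (1)–(2) rises to about $162$. Proposition 1 and the last three rows are unchanged.

## 7 Conclusions

For independent sub-Gaussian noise, in the range (8), Lipschitz nonlinearity and non-Gaussian noise raise the failure probability of the chi-square radius by a factor of at most $1+\eta$. This closes the gap between the radius of [2,5] and the Gaussian lower bound in that range.

Some questions remain. The constant $c_\eta$ is not explicit, so numerical certificates should use Theorem 1 or Proposition 1. We do not know whether the factor $(\log\ell)^2$ in (8) can be removed. Finally, we have not determined the exact worst case at a fixed $\delta$, or when $N$ stays bounded, as it does for a fixed $L\ne1$ and constant noise level.

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 3.1

Put $c=\lambda+\gamma$; the case $s_k=0$ is trivial. For an independent standard Gaussian vector $\mathsf G$, we have $e^{c\|W_k\|^2}=\mathbb E_{\mathsf G}e^{\sqrt{2c}\langle\mathsf G,W_k\rangle}$. By Fubini's theorem and Assumption 2, $\mathbb E[e^{\langle y,W_k\rangle+c\|W_k\|^2}\mid\mathcal F_k]$ is at most its value for a Gaussian vector whose covariance is the proxy of $W_k$.

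Let $\mu_i\le s_k$ be the eigenvalues of that proxy, so that $\sum_i\mu_i\le ds_k$. In an eigenbasis, the Gaussian value is
$$\prod_i(1-2c\mu_i)^{-1/2}\exp\frac{\mu_iy_i^2}{2(1-2c\mu_i)}\le(1-2cs_k)^{-d/2}\exp\frac{s_k\|y\|^2}{2(1-2cs_k)},$$
by convexity of $\mu\mapsto-\log(1-2c\mu)$. Take $y=2\lambda B_k$, use (3), and factor $1-2cs_k=(1-2\gamma s_k)(1-2\lambda\tilde s_k)$. This gives (4).

The bounds (4) compose additively in $\tilde s_k$. Indeed, if $\lambda'=\lambda/(1-2\lambda A)$, then
$$(1-2\lambda A)(1-2\lambda's)=1-2\lambda(A+s),\qquad\frac{\lambda'}{1-2\lambda's}=\frac\lambda{1-2\lambda(A+s)}.\tag{16}$$
Iterating with $\gamma=0$ proves the first bound in (5). The second follows from $-\log(1-x)\le x/(1-x)$. ∎

### A.2 Proof of Lemma 3.2

For each $z_0>0$, continuity in $d$ and the central limit theorem give $\inf_{d\ge1}Q_d((\sqrt d+z_0)^2)>0$. Hence $\sqrt a-\sqrt d\to\infty$ uniformly. Since $z\ge\sqrt a-\sqrt d$, we get $z\to\infty$ and $\sqrt{a/d}\le1+z$.

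For $y>0$, the inequality $\log(y/a)\le y/a-1$ gives
$$p_\nu(y)=p_\nu(a)\frac ay\Big(\frac ya\Big)^{\nu/2}e^{-(y-a)/2}\le p_\nu(a)\frac ay\,e^{-\theta_\nu(y-a)}.$$
Integration proves (4) of the lemma, and also $\delta\le p_d(a)/\theta$. Conversely, for $x\ge0$,
$$p_d(a+x)\ge p_d(a)\,e^{-\theta x}\exp\Big(-\frac{dx^2}{4a^2}-\frac xa\Big).$$
Jensen's inequality for the exponential law of rate $\theta$ gives $\delta\ge e^{-4/z^2}p_d(a)/\theta$. This proves (1).

Stirling's formula gives $p_d(a)\asymp\mathcal C_d(a)\sqrt d/a$, and (2) follows. Finally,
$$-\log\mathcal C_d(a)=\int_d^a\frac{y-d}{2y}\,dy\in[z^2/4,\ z^2/2],$$
which together with (2) proves (3). ∎

### A.3 Proof of Lemma 4.1

For $y\ge0$, differentiation gives $g_S'(y)=\mathbb P(Z_S^{\nu+2}(y)>b)$ and
$$g_S''(y)=c\,e^{-y/(2S)}\phi\big(\sqrt{by}/S\big),\qquad\phi(r)=\sum_{j\ge0}\frac{(r/2)^{2j}}{j!\,\Gamma(j+\nu/2+2)},$$
where $c>0$ does not depend on $y$. Part (1) follows from these formulas and Jensen's inequality.

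The function $\phi$ is a normalized modified Bessel function of order $\nu/2+1$. The Poisson integral and the product over the real zeros $j_i>0$ of $J_{\nu/2+1}$ [23] give
$$\phi(r)\propto\int_{-1}^1e^{rx}(1-x^2)^{(\nu+1)/2}\,dx,\qquad\phi(r)=\phi(0)\prod_i\big(1+r^2/j_i^2\big).$$
By the first formula, $\log\phi$ is convex and increasing on $[0,\infty)$. By the second, it is concave as a function of $r^2$.

Put $h(x)=g_S(x+\nu\alpha)$. By the semigroup property, the decomposition of $Z_\alpha^\nu(y)$ and Jensen's inequality,
$$g_{S+\alpha}(y)=\mathbb E\,g_S\big(Z_\alpha^0(y)+\alpha\chi_\nu^2\big)\ge P_\alpha^0h(y).\tag{17}$$
If $ys=0$, then $\xi=0$, and part (2) follows from $P^0_\alpha h(y)\ge h(y)$. Suppose now that $ys>0$, and let $\vartheta=(\log h'')'(y)$.

*Upper bound for the sub-Gaussian step.* The function $g_S''$ is log-concave on $[0,\infty)$ and vanishes on $(-\infty,0)$. Therefore $h''(y+x)\le h''(y)e^{\vartheta x}$ for almost every real $x$. Integrating twice gives
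$$h(y+x)\le h(y)+h'(y)x+h''(y)\frac{e^{\vartheta x}-1-\vartheta x}{\vartheta^2},$$
where the fraction means $x^2/2$ if $\vartheta=0$. The hypothesis on $\xi$ implies $\mathbb E\xi=0$ and $\mathbb E\xi^2\le4ys$. Hence
$$\mathbb Eh(y+\xi)\le h(y)+2yh''(y)\int_0^se^{2\vartheta^2yr}\,dr.\tag{18}$$

*Lower bound for the Bessel step.* On $\mathbb R^4$, the function
$$x\mapsto\log h''(\|x\|^2)+\frac{\|x\|^2}{2S}=\text{const}+\log\phi\Big(\frac{\sqrt{b(\|x\|^2+\nu\alpha)}}S\Big)$$
is convex. Its tangent inequality at a point $x$ with $\|x\|^2=y$ reads
$$h''(\|x+w\|^2)\ge h''(y)\exp\Big(2\vartheta\langle x,w\rangle-\frac{\|w\|^2}{2S}\Big).$$
Averaging over $w\sim N(0,rI_4)$ gives
$$P_r^4h''(y)\ge h''(y)\,(1+r/S)^{-2}\exp\frac{2\vartheta^2yr}{1+r/S}.$$

Now $\partial_rP_r^0h(y)=2yP_r^4h''(y)$. Integrate over $0\le r\le\alpha$ and substitute $r'=r/(1+r/S)$, for which $dr'=(1+r/S)^{-2}dr$. The result is
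$$P_\alpha^0h(y)\ge h(y)+2yh''(y)\int_0^{\alpha S/(S+\alpha)}e^{2\vartheta^2yr'}\,dr'.\tag{19}$$
The condition on $\alpha$ says that $\alpha S/(S+\alpha)\ge s$. Combining (17)–(19) proves part (2). ∎

### A.4 Proof of Lemma 4.2

Let $\gamma=\varepsilon N/2$, so that $\gamma\nu\omega=\beta$. By (4) with $\lambda=0$,
$$\Gamma_k=\prod_{j<k}(1-2\gamma s_j)^{d/2}e^{\gamma\|W_j\|^2}$$
is a supermartingale with $\Gamma_0=1$. Since $Ns_j\le1$, convexity gives $(1-2\gamma s_j)^{-d/2}\le e^{\gamma d_\varepsilon s_j}$. Thus
$$\Gamma_k\ge\exp\big(\beta+\gamma\mathcal E_k+\gamma(\nu-d_\varepsilon)T_k\big).\tag{20}$$
Optional stopping yields $\mathbb E[e^{\gamma\mathcal E_\tau};\tau\le t]\le e^{-\beta}$. As $\beta\ge1$, it follows that
$$\mathbb P(\tau\le t)\le e^{-\beta},\qquad\mathbb E[\mathcal E_\tau;\tau\le t]\le e^{-\beta}/\gamma\le\nu\omega\,e^{-\beta}.\tag{21}$$

Next define a backward clock by $S_m=3/N$ and $S_k=S_{k+1}+\alpha_k$, where
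$$\alpha_k=\frac{s_kS_{k+1}}{S_{k+1}-s_k}=s_k+\frac{s_k^2}{S_{k+1}-s_k}.$$
By induction, $S_{k+1}\ge3/N+T_m-T_{k+1}$, so $S_{k+1}-s_k\ge1/N+T_m-T_k$. Hence
$$\sum_{k<m}(\alpha_k-s_k)\le\frac1N\int_0^{T_m}\frac{dr}{1/N+r}\le\frac{\log(1+N)}N.$$
Therefore $S_0\le T_m+\Delta$. Increase $\alpha_0$ so that $S_0=T_m+\Delta$.

For $k\le m$, set
$$\hat Y_k=\nu\omega+\sum_{j<k}\big(\nu\alpha_j+2\langle B_j,W_j\rangle\big).$$
By (3) and $\alpha_j\ge s_j$, we have $Y_k\le\hat Y_k+\mathcal E_k$. On $\{\tau>k\}$ this gives $\|B_k\|^2\le\hat Y_k$. Lemma 4.1(2) then applies conditionally, with $y=\hat Y_k$ and $\xi=2\langle B_k,W_k\rangle$. It shows that $g_{S_{k\wedge\tau}}(\hat Y_{k\wedge\tau})$, $k\le m$, is a supermartingale. It is integrable because each $g_S$ is Lipschitz.

We bound its terminal value from below.

- On $\{\tau>m\}$, (3) gives $\hat Y_m+\nu S_m\ge Y_m+\nu\Delta$. By Lemma 4.1(1), $g_{S_m}(\hat Y_m)\ge(Y_m+\nu\Delta-b)_+$.
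- On $\{\tau\le m\}$, we have $\hat Y_\tau\ge-\mathcal E_\tau$. Since $g_S'(0)$ increases with $S$, we get $g_{S_\tau}(\hat Y_\tau)\ge-g_{S_0}'(0)\,\mathcal E_\tau$.

By convexity, $\nu\omega\,g_{S_0}'(0)\le g_{S_0}(\nu\omega)$. Together with (21), this gives
$$\mathbb E[(Y_m+\nu\Delta-b)_+;\tau>m]\le(1+e^{-\beta})\,g_{S_0}(\nu\omega).$$
Finally, Jensen's inequality and the semigroup property give
$$g_{S_0}(\nu\omega)\le\mathbb Eg_{S_0}(\omega\chi_\nu^2)=g_{S_0+\omega}(0)=\mathbb E\big((S_0+\omega)\chi_\nu^2-b\big)_+.\qquad∎$$

### A.5 Proof of Lemma 4.3

Keep $\gamma$ and $\Gamma_k$ from A.4. For $v\ge0$, let $m\le t$ be the largest index with $T_m\le v$. Put $\hat s_k=s_k/(1-2\gamma s_k)$ for $k<m$, and $\hat s_k=s_k$ otherwise. Since $\varepsilon\le1/2$,
$$\sum_{k<t}\hat s_k\le A:=1+2\varepsilon v.$$

Let $\Gamma_k'=\Gamma_{k\wedge\tau\wedge m}$. Apply (4) with parameter $\gamma$ on $\{k<\tau\wedge m\}$, and with parameter $0$ elsewhere. For $\lambda\ge0$ with $2\lambda\hat s_k<1$, this gives
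$$\mathbb E[\Gamma_{k+1}'e^{\lambda Y_{k+1}}\mid\mathcal F_k]\le\Gamma_k'\,(1-2\lambda\hat s_k)^{-d/2}\exp\frac{\lambda Y_k}{1-2\lambda\hat s_k}.$$
By (16), $\mathbb E[\Gamma_t'e^{\lambda Y_t}]\le(1-2\lambda A)^{-d/2}$ whenever $2\lambda A<1$.

Take $\lambda=(a-d)/(2aA)$ and write $c=\varepsilon(a-d)$. Since $1/A\ge1-2\varepsilon v$,
$$\mathbb E[\Gamma_\tau;\ \tau\le t,\ T_\tau\le v,\ Y_t\ge a]\le(a/d)^{d/2}e^{-(a-d)/(2A)}\le\mathcal C_d(a)\,e^{cv}.$$

The choice of $\nu$ gives $\gamma(\nu-d_\varepsilon)=2c$. By (20), on $\{\tau\le t\}$,
$$1\le e^{-\beta}\,\Gamma_\tau e^{-2cT_\tau}=e^{-\beta}\,\Gamma_\tau\int_0^\infty2c\,e^{-2cv}\,\mathbf 1_{\{T_\tau\le v\}}\,dv.$$
Taking expectations on $\{\tau\le t,\ Y_t\ge a\}$ yields
$$\mathbb P(\tau\le t,\ Y_t\ge a)\le e^{-\beta}\mathcal C_d(a)\int_0^\infty2c\,e^{-cv}\,dv=2e^{-\beta}\mathcal C_d(a).\qquad∎$$
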